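# When mean-variance pairs and basket trading with proportional transaction costs separates into one-stock problems

Claude

*Autonomous unpublished manuscript*

**Abstract**: Models of pairs trading with proportional transaction costs usually force the legs to trade together in a fixed ratio, since otherwise one faces a singular control problem for several correlated assets. We drop this constraint. We consider $n$ stocks with constant covariance, expected price changes proportional to one spread, and a per-share cost of any size on each stock. The investor starts with no holdings and maximizes a discounted mean-variance criterion over an infinite horizon. For an Ornstein–Uhlenbeck spread we solve the problem exactly, provided that enlarging the set of available stocks never reverses a Markowitz position. The optimal strategy is a sum of at most $n$ one-stock band strategies, run on uncorrelated baskets that do not depend on the parameters of the spread. The no-reversal condition is also necessary for such a separation to hold for all costs. Under a stronger condition, met by every positively correlated pair whose drifts respond to the spread in opposite directions, the formula extends to monotone Markov spreads, including spreads with jumps. For such a pair with an Ornstein–Uhlenbeck spread, a fixed ratio is optimal exactly when the two costs are proportional to the two speeds of adjustment.

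**Keywords:** Cointegration, fund separation, pairs trading, singular stochastic control, transaction costs, transaction regions.

## 1 Introduction

A pairs trader takes opposite positions in two related stocks when their spread leaves its equilibrium, and unwinds them as the spread returns. Since each trade is costly, the trader has to decide when to trade each stock and by how much.

One group of studies chooses the positions and ignores costs; see Mudchanatongsuk et al. (2008) and Tourin and Yan (2013). In that setting Liu and Timmermann (2013) showed that a delta-neutral position need not be optimal. A second group includes costs but fixes the size of each trade; see Leung and Li (2015) and Ngo and Pham (2016). Xing (2019) combined timing and size in a singular control problem, and proposed the extension to $n$ cointegrated stocks. His model keeps a delta-neutral rule, under which each share bought in one stock is matched at once by a share sold in the other. This leaves one control variable, as in the one-asset problems solved by Martin and Schöneborn (2011) and de Lataillade and Chaouki (2020).

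Without such a rule, pairs trading is a problem with several correlated assets, predictable returns and proportional costs. Guasoni and Muhle-Karbe (2012) list multiple assets and predictability among the open problems of the subject, and raise the question of fund separation. Exact solutions exist for quadratic costs (Gârleanu and Pedersen, 2013) and for uncorrelated assets with constant expected returns (Liu, 2004). For correlated assets with proportional costs there are expansions for small costs (Possamaï et al., 2015) and small correlation (Chen et al., 2022), mean-field approximations (Emschwiller et al., 2019), and regularity theorems (Chen and Qian, 2026). Emschwiller et al. point out that no general analytic solution is available, even for small costs.

In this paper we give an exact solution for $n$ correlated stocks driven by one Ornstein–Uhlenbeck (OU) spread, under a sign condition on Markowitz portfolios. Neither the costs nor the correlations need to be small. The market splits into uncorrelated baskets, and each basket is traded as if it were the only asset. We also show that the sign condition characterizes the markets that split in this way for all costs, with baskets independent of the parameters of the spread. The setting is that of the mean-variance papers above: arithmetic prices, per-share costs and an infinite horizon. We do not solve Xing's finite-horizon problem with lognormal prices and exponential utility.

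The closest earlier work that we know of is in the theory of the firm. For complementary factors of production, Dixit (1997) and Eberly and Van Mieghem (1997) found a ranking by flexibility, in which a less flexible factor is adjusted only together with the more flexible ones. The latter authors computed the inaction region in special cases, including a homogeneous model driven by geometric Brownian motion. The same ranking appears here. Our contributions are the reduction to independent one-stock problems for mean-reverting spreads, where homogeneity is not available, the inclusion of stocks that are substitutes, and the converse.

Section 2 sets up the model and states the separation theorem, its converse and its form for a pair. Section 3 treats discrete time and gives an algorithm. Section 4 finds explicit boundaries for the long-run average criterion. Section 5 contains examples and Section 6 concludes. All proofs are in the appendix.

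## 2 A cointegration trading problem with proportional transaction costs

### 2.1 Model specification

We work on a filtered probability space satisfying the usual conditions. The vector of $n$ stock prices follows
$$dS(t)=\alpha\,x(t)\,dt+dM(t).\tag{1}$$
Here $\alpha\in\mathbb R^n\setminus\{0\}$, $x$ is a scalar process called the spread, and $M$ is a square-integrable martingale with predictable covariation $\Sigma t$, where $\Sigma$ is positive definite. The initial value $x(0)$ is deterministic. An *OU spread* satisfies
$$dx(t)=-\kappa x(t)\,dt+\nu\,dW(t),\qquad \kappa\ge0,\ \nu>0,\tag{2}$$
for a Brownian motion $W$, which may be correlated with $M$.

The main example is the error-correction model with one cointegration relation. There $x=\zeta^\top S$ up to a constant, and $\kappa=-\zeta^\top\alpha>0$. The spread satisfies (2) if $M$ is Brownian, and it is an OU process with jumps if $M$ is a Lévy process.

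Fix a discount rate $\delta>0$, and let $\mathcal C$ be the set of bounded, continuous, nondecreasing functions on $\mathbb R$. We call $x$ a *monotone spread* if it is a càdlàg time-homogeneous Markov process for the given filtration, its transition operators map $\mathcal C$ into $\mathcal C$, and $E\int_0^\infty e^{-\delta t}\sup_{s\le t}x(s)^2dt<\infty$. Both examples above are monotone.

Trading one share of stock $i$ costs $\varepsilon_i>0$. A strategy is an adapted, right-continuous process $y$ of finite variation with $y(0-)=0$, where $y_i$ is the number of shares of stock $i$. Put
$$\langle y,z\rangle=E\int_0^\infty e^{-\delta t}y^\top\Sigma z\,dt,\qquad C(y)=\sum_i\varepsilon_i\,E\int_{[0,\infty)}e^{-\delta t}|dy_i|,$$
and $\|y\|^2=\langle y,y\rangle$. Let $\mathcal T$ be the set of strategies with $\|y\|+C(y)<\infty$. The investor maximizes over $\mathcal T$ the expected gain, net of a variance penalty and of costs:
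$$J(y)=E\int_0^\infty e^{-\delta t}\Big(x\,\alpha^\top y-\frac\gamma2\,y^\top\Sigma y\Big)dt-C(y).\tag{3}$$
We set $\gamma=1$; for other values, divide the positions and the value by $\gamma$. By Lemma 1 in the appendix there is a unique maximizer $y^*$, and we write $V=J(y^*)$. Without costs the investor would hold $v\,x(t)$, where $v=\Sigma^{-1}\alpha$.

The *one-stock problem with cost $\tau$* is (3) with $n=1$, $\alpha=\Sigma=1$, $\varepsilon_1=\tau$ and the same spread. We denote its optimal strategy by $\theta^\tau$ and its value by $V_1(\tau)$.

### 2.2 The baskets and the separation theorem

For $A\subset\{1,\dots,n\}$, let $v^A$ be the Markowitz portfolio of the stocks in $A$. It equals $\Sigma_{AA}^{-1}\alpha_A$ on $A$ and zero elsewhere. The residual drift $\alpha^A=\alpha-\Sigma v^A$ vanishes on $A$. We use two conditions:
$$v_i^A\,v_i^B\ge0\quad\text{whenever } i\in A\subset B,\tag{NR}$$
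$$v_i^A\,(v_i^B-v_i^A)\ge0\quad\text{whenever } i\in A\subset B.\tag{NS}$$
The first says that adding stocks never reverses a position. The second is stronger and says that adding stocks never shrinks one. Neither involves the costs or the spread.

The baskets are built as follows. Start with $k=0$, $A_0=\emptyset$, $\tau_0=0$ and $r^0=0\in\mathbb R^n$, and abbreviate $v^k=v^{A_k}$, $\alpha^k=\alpha^{A_k}$.

1. If $\alpha^k=0$, set $K=k$ and stop.
2. Otherwise let $\tau_{k+1}$ be the largest $\tau$ for which $r^k+(\tau-\tau_k)\alpha^k$ lies in the box $\prod_i[-\varepsilon_i,\varepsilon_i]$, and call the resulting point $r^{k+1}$.
3. Set $A_{k+1}=\{i:|r_i^{k+1}|=\varepsilon_i\}$, increase $k$ by one and repeat.

Since $\alpha^k$ vanishes on $A_k$, both $\tau_k$ and $A_k$ increase strictly. Hence $K\le n$ and $v^K=v$. Define
$$c^k=v^k-v^{k-1},\qquad w_k=(c^k)^\top\Sigma c^k,\qquad k=1,\dots,K.$$
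The vector $\Sigma c^k=\alpha^{k-1}-\alpha^k$ vanishes on $A_{k-1}$, which contains the supports of $c^1,\dots,c^{k-1}$. Therefore
$$\sum_kc^k=v,\qquad (c^j)^\top\Sigma c^k=0\quad(j\ne k).\tag{4}$$
This recursion is the least angle regression algorithm of Efron et al. (2004). Condition (NR) is related to their positive cone condition and to the $n$-step vectors of Pang and Chandrasekaran (1985). Those works concern static problems. The next theorem shows that the same vectors solve the dynamic one.

**Theorem 1.** Assume either that (NR) holds and $x$ is an OU spread, or that (NS) holds and $x$ is a monotone spread. Then, for all positive costs and every $\delta>0$,
$$y^*(t)=\sum_{k=1}^Kc^k\,\theta^{\tau_k}(t),\qquad V=\sum_{k=1}^Kw_k\,V_1(\tau_k).\tag{5}$$

Orthogonality alone does not give (5). The baskets overlap, so an investor could save costs by netting a purchase of one basket against a sale of another. The theorem says that, for these particular baskets, this option has no value. A sum of band rules such as (5) is known in mechanics as a Prandtl–Ishlinskii operator (Brokate and Sprekels, 1996).

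In the converse, $\alpha$, $\Sigma$ and $\delta$ are held fixed, and the parameters of (2) vary freely.

**Theorem 2.** Suppose that (NR) fails. Then there are positive costs $\varepsilon_1,\dots,\varepsilon_n$ with the following property. No finite family of vectors $c^k\in\mathbb R^n$, orthogonal or not, and numbers $\tau_k>0$ satisfies $y^*=\sum_kc^k\theta^{\tau_k}$ for all $\kappa>0$, $\nu>0$ and $x(0)$.

### 2.3 Optimal trading of a pair

For $n=2$, condition (NR) reads $\alpha_1v_1\ge0$ and $\alpha_2v_2\ge0$. The standard pairs trade has
$$\Sigma_{12}>0,\qquad \alpha_1\alpha_2\le0.\tag{6}$$
Label the stocks so that $|\alpha_1|/\varepsilon_1\ge|\alpha_2|/\varepsilon_2$, put $b=\Sigma_{12}/\Sigma_{11}$, and let
$$c^1=\frac{\alpha_1}{\Sigma_{11}}\binom10,\quad \tau_1=\frac{\varepsilon_1}{|\alpha_1|},\qquad c^2=\frac{\alpha_2-b\alpha_1}{\Sigma_{22}-b\Sigma_{12}}\binom{-b}{1},\quad \tau_2=\frac{\varepsilon_2+b\varepsilon_1}{|\alpha_2|+b|\alpha_1|}.\tag{7}$$

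**Corollary 1.** Under (6), $y^*=c^1\theta^{\tau_1}+c^2\theta^{\tau_2}$ for every monotone spread. For an OU spread, $y^*$ holds the two stocks in a fixed ratio if and only if $|\alpha_1|/\varepsilon_1=|\alpha_2|/\varepsilon_2$.

So the investor trades stock 1 outright with a narrow band, and the hedged pair with a wider band. In the arithmetic analogue of Xing's model the drift of only one stock responds to the spread, so $\alpha_2=0$. For positively correlated stocks, no fixed ratio is then optimal. This is so even when the frictionless optimum is exactly delta-neutral.

## 3 Discretization and a numerical algorithm

Fix a time step $h>0$. Put $\beta=e^{-\delta h}$, $m=(1-\beta)/\delta$ and $X_j=x(jh)$, and let $P$ be the transition operator of $(X_j)$. A *grid strategy* is an element of $\mathcal T$ that takes a constant value $y_j$ on each interval $[jh,(j+1)h)$. We write $\Delta y_j=y_j-y_{j-1}$, with $y_{-1}=0$. Replacing $x$ in (3) by $x^h(t)=X_{\lfloor t/h\rfloor}$ gives
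$$J^h(y)=E\sum_{j\ge0}\beta^j\Big[m\big(X_j\alpha^\top y_j-\tfrac12y_j^\top\Sigma y_j\big)-\sum_i\varepsilon_i|\Delta y_{j,i}|\Big].$$

For one stock we use the classical link between singular control and optimal stopping games (Taksar, 1985). Let $\Pi_\tau$ be the projection onto $[-\tau,\tau]$. For a position $\theta\in\mathbb R$, define $G=G(\cdot\,;\theta,\tau)$ and $H=H(\cdot\,;\theta,\tau)$ by
$$G=\Pi_\tau(H),\qquad H(x)=m(x-\theta)+\beta\,PG(x).\tag{8}$$
For a monotone spread, (8) is the fixed point equation of an order-preserving $\beta$-contraction of $\mathcal C$. Its unique solution $G$ is therefore nonincreasing and Lipschitz in $\theta$. Consequently $H$ is continuous, strictly increasing in $x$, strictly decreasing in $\theta$, and within $\tau$ of $m(x-\theta)$. The *no-transaction interval*
$$I(\theta,\tau)=\{x:|H(x;\theta,\tau)|\le\tau\}=[l,u]$$
thus has endpoints $l<u$ that, as functions of $\theta$, are increasing homeomorphisms of $\mathbb R$. Their inverses are the buy boundary $Y_b^\tau=u^{-1}$ and the sell boundary $Y_s^\tau=l^{-1}$. The band rule is
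$$\theta_j^\tau=\min\big\{Y_s^\tau(X_j),\ \max\{Y_b^\tau(X_j),\ \theta_{j-1}^\tau\}\big\},\qquad\theta_{-1}^\tau=0.\tag{9}$$

**Theorem 3.** Under either assumption of Theorem 1, $y^h_j=\sum_kc^k\theta_j^{\tau_k}$ is the unique maximizer of $J^h$ over grid strategies, for every $h>0$. Moreover, $\|y^h-y^*\|\to0$ as $h\to0$.

The algorithm is to compute the baskets, iterate (8) for each $\tau_k$, and add up the rules (9). It uses at most $n$ grids in the two variables $(x,\theta)$. Direct dynamic programming would use a grid in $n+1$ variables.

## 4 Buy and sell boundaries in the long run

Let $x$ be an OU spread and write $|z|_\Sigma^2=z^\top\Sigma z$. The loss of a strategy against the frictionless optimum, and its long-run rate, are
$$L_T(y)=E\Big[\int_0^T\tfrac12|vx-y|_\Sigma^2\,dt+\sum_i\varepsilon_i\int_{[0,T]}|dy_i|\Big],\qquad\Lambda(y)=\limsup_{T\to\infty}\frac{L_T(y)}T.$$
In this section we allow any deterministic $y(0-)$, and we call $y$ admissible if $E|y(T)|=o(T)$.

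Let $\psi(x)=\exp(-\kappa x^2/\nu^2)$. For $I=[l,u]$ with $l<u$, put
$$\theta_I=\frac{\int_Iz\psi(z)dz}{\int_I\psi(z)dz},\qquad\Gamma_I(x)=\frac{2}{\nu^2\psi(x)}\int_x^u(z-\theta_I)\psi(z)dz,\qquad\tau_I=\frac12\int_I\Gamma_I(x)dx.\tag{10}$$
Now let $Y_b^\tau(x)=\theta_I$, where $I$ is the unique interval with $\tau_I=\tau$ and right endpoint $x$. Define $Y_s^\tau(x)$ in the same way with left endpoint $x$. These are the one-asset boundaries of de Lataillade and Chaouki (2020). Let $\hat\theta^\tau$ start at $Y_b^\tau(x(0))$ and be kept in $[Y_b^\tau(x(t)),Y_s^\tau(x(t))]$ by minimal trading, that is, by Skorokhod reflection.

**Theorem 4.** Assume (NR) and let $x$ be an OU spread. Then $\hat y=\sum_kc^k\hat\theta^{\tau_k}$ minimizes $\Lambda$ over admissible strategies, for every initial position. If $\kappa=0$, the minimum is
$$\frac12\sum_kw_k\Big(\frac32\nu^2\tau_k\Big)^{2/3}.\tag{11}$$

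Under this criterion, a constant drift $\mu$ added to (1) only shifts the position by $\Sigma^{-1}\mu$. Unequal costs of buying and selling a stock can be replaced by their average, since this changes $L_T$ by $o(T)$. The case $\kappa=0$ is the tracking problem that governs small-cost expansions (Possamaï et al., 2015; Cai et al., 2017). Formula (11) solves it when the noise of the target has rank one and (NR) holds.

## 5 Examples

**One stock against its peers.** Suppose that only $\alpha_1$ is nonzero and that $\Sigma^{-1}$ has nonpositive off-diagonal entries, as in a one-factor model with positive loadings. Each $\Sigma_{AA}^{-1}$ is a Schur complement of $\Sigma^{-1}$ and has the same sign pattern. Hence $\alpha_1v_1^A\ge0$, and $\alpha_1v_i^A\le0$ for $i\ne1$. So (NR) holds for any number of peers.

**One group against another.** Let $\Sigma=\operatorname{diag}(d_i)+ff^\top$ with all $d_i,f_i>0$. Let $\alpha_i=a_+f_i$ in one group and $\alpha_i=-a_-f_i$ in the other, with $a_\pm\ge0$. For $i\in A$,
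$$v_i^A=\frac{\alpha_i-\lambda_Af_i}{d_i},\qquad \lambda_A=\frac{\sum_{j\in A}f_j\alpha_j/d_j}{1+\sum_{j\in A}f_j^2/d_j}\in[-a_-,a_+].$$
So (NR) holds again.

**The baseline pair of Xing (2019).** Take the covariances and the speed of adjustment of his scenario (S1) at unit prices, and omit the constant drifts. With his stock $Q$ listed first and a suitable sign for $x$, we have $\alpha=(1,0)$, $\Sigma_{11}=0.2425$, $\Sigma_{12}=0.19$ and $\Sigma_{22}=0.16$. For a common cost $\varepsilon$, (7) gives, after rounding,
$$c^1=(4.12,\,0),\qquad c^2=(55.14,\,-70.37),\qquad V=4.12\,V_1(\varepsilon)+55.14\,V_1(2.28\,\varepsilon).$$
The delta-neutral problem is a rescaled one-stock problem with value $44.44\,V_1(2\varepsilon)$. For small costs, most of the gap in this example comes from the hedge ratio.

## 6 Concluding remark

With one OU spread and a mean-variance criterion, the single frictionless fund $v$ breaks under proportional costs into at most $n$ uncorrelated baskets, each with its own band. Condition (NR) decides whether this happens for all costs, with baskets independent of the parameters of the spread.

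Three problems remain open. The first is to find the optimal strategy when (NR) fails. The second is to treat several cointegration relations, since our proof relies on the ordering of the real line. The third is to treat utility of terminal wealth, for which the objective is no longer a sum over baskets.

## Appendix: Proof of Theorems

*Proof of Theorem 1.* We use Theorem 3 and Lemma 1, which are proved independently below. The one-stock problem satisfies (NS), so by Theorem 3 the rule (9) converges in norm to $\theta^\tau$. Letting $h\to0$ in the formula for $y^h$ gives the first identity in (5). By Lemma 1, $V=\frac12\|y^*\|^2$, and the same formula holds for each one-stock problem. The second identity then follows from (4). $\square$

*Lemma 1.* Let $x$ be any progressively measurable process with $\|vx\|<\infty$.

(i) $J$ has a unique maximizer $y\in\mathcal T$. It is characterized by
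$$\langle vx-y,z\rangle\le C(z)\ \text{ for all }z\in\mathcal T,\quad\text{with equality for }z=y,\tag{12}$$
and it satisfies
$$J(y)=\tfrac12\|y\|^2,\qquad J(z)\le J(y)-\tfrac12\|z-y\|^2.\tag{13}$$

(ii) If $\tilde y$ is the maximizer for $\tilde x$, then $\|y-\tilde y\|\le\|v(x-\tilde x)\|$.

(iii) For each $t$, the marginal value
$$p(t)=E\Big[\int_t^\infty e^{-\delta(s-t)}\big(\alpha x(s)-\Sigma y(s)\big)ds\ \Big|\ \mathcal F_t\Big]$$
satisfies $|p_i(t)|\le\varepsilon_i$ almost surely.

*Proof.* We have $J(z)=\langle vx,z\rangle-\frac12\|z\|^2-C(z)$, and $C$ is a seminorm. So $J$ is bounded above, and maximizing sequences are Cauchy by the parallelogram law. A subsequence converges almost surely in $L^1_{\rm loc}(dt)$.

For a path $z_i$ extended by zero to $t<0$, the discounted variation is the supremum of $\int z_i\varphi'dt$ over $\varphi\in C^1_c(\mathbb R)$ with $|\varphi(t)|\le e^{-\delta t}$. It is therefore lower semicontinuous. By Fatou's lemma, the limit has a right-continuous version of finite variation whose cost is at most the lower limit of the costs. This version is adapted by the usual conditions, so it is a maximizer.

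If $y$ is a maximizer, then $J(y+sz)\le J(y)$ and $C(y+sz)\le C(y)+sC(z)$ give the inequality in (12) as $s\downarrow0$. The equality holds because $J(sy)$ is maximal at $s=1$. Conversely, (12) gives $J(z)\le\langle y,z\rangle-\frac12\|z\|^2$, with equality at $y$. This is (13), and it implies uniqueness.

For (ii), (12) gives $\langle vx-y,\tilde y-y\rangle\le C(\tilde y)-C(y)$. Adding the symmetric inequality yields $\|y-\tilde y\|^2\le\langle v(x-\tilde x),y-\tilde y\rangle$.

For (iii), apply (12) to the strategy that buys, or sells, one share of stock $i$ at time $t$ on an event in $\mathcal F_t$ and then keeps that position. $\square$

*Proof of Theorem 2.* After rescaling time and costs we may take $\delta=1$. Let $v_i^Av_i^B<0$ with $i\in A\subset B$.

(i) We first choose the costs. For $\xi>0$, let $\eta(\xi)$ maximize $\xi\alpha^\top\eta-\frac12\eta^\top\Sigma\eta-\sum_j\varepsilon_j|\eta_j|$, and put $r(\xi)=\xi\alpha-\Sigma\eta(\xi)$. The first-order conditions are $|r_j|\le\varepsilon_j$ and $r_j\eta_j=\varepsilon_j|\eta_j|$.

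Take $\varepsilon_j=1$ on $A$, $\varepsilon_j=N^2$ on $B\setminus A$, and $\varepsilon_j=N^4$ elsewhere. The vector $\eta(\xi)/\xi$ solves the same problem with $\xi=1$ and costs $\varepsilon/\xi$, so it is bounded uniformly in $N$ and $\xi$. In this rescaled problem, the first-order conditions show that a coordinate whose cost tends to infinity is eventually zero. They also show that the residual tends to zero in a coordinate whose cost tends to zero. Hence $\eta(N)/N\to v^A$ and $\eta(N^3)/N^3\to v^B$ as $N\to\infty$.

Fix $N\ge2$ so large that $\eta_i(N)$ and $\eta_i(N^3)$ have opposite signs. Then
$$|r_i(N^3)-2r_i(N)|=3\varepsilon_i.\tag{14}$$

(ii) Suppose that $y^*=\sum_kc^k\theta^{\tau_k}$ for all $\kappa,\nu>0$ and $x(0)$. By Lemma 1(ii), this identity extends to the deterministic spreads $x(t)=\xi e^{-\kappa t}$ with $\kappa\ge0$. For bounded deterministic $x$ and $y$, Fubini's theorem gives $\langle vx-y,z\rangle=E\int e^{-t}p^\top dz$. So $y$ is optimal if $|p_j|\le\varepsilon_j$ and $p_j\,dy_j=\varepsilon_j|dy_j|$ for every $j$.

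For $x\equiv\xi>0$, this test gives $y^*\equiv\eta(\xi)$ and $\theta^\tau\equiv(\xi-\tau)^+$. Thus $\eta(\xi)=\sum_kc^k(\xi-\tau_k)^+$. Since $r$ is bounded, it follows that
$$\sum_k\Sigma c^k=\alpha,\qquad r(\xi)=\sum_k\min(\xi,\tau_k)\,\Sigma c^k.\tag{15}$$

(iii) Now take $x(t)=N^3e^{-\kappa t}$ with $\kappa>0$. In the one-stock problem, the strategy $\theta(t)=\min\{\theta_0,x(t)+\tau\}$ has marginal value
$$g^\tau(t)=\int_0^\infty e^{-s}\max\{x(t+s)-\theta_0,-\tau\}\,ds.$$
Choose the smallest $\theta_0\ge0$ for which $g^\tau(0)\le\tau$. The function $g^\tau$ is nonincreasing and at least $-\tau$. It equals $-\tau$ wherever $\theta$ decreases, and $g^\tau(0)=\tau$ if there is an initial purchase. So $\theta=\theta^\tau$.

Define $t_\kappa$ by $x(t_\kappa)=N^3-2N$. As $\kappa\to0$ we have $\theta_0\to(N^3-\tau)^+$, and therefore
$$g^\tau(t_\kappa)\to\max\{\min(N^3,\tau)-2N,\,-\tau\}=\min(N^3,\tau)-2\min(N,\tau).$$
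By (15), the marginal value of $y^*$ is $p=\sum_kg^{\tau_k}\Sigma c^k$, and $p(t_\kappa)\to r(N^3)-2r(N)$. In view of (14), this contradicts Lemma 1(iii). $\square$

*Proof of Corollary 1.* Under (6),
$$\alpha_1\Big(v_1-\frac{\alpha_1}{\Sigma_{11}}\Big)=\frac{\Sigma_{12}^2\alpha_1^2-\Sigma_{11}\Sigma_{12}\alpha_1\alpha_2}{\Sigma_{11}\det\Sigma}\ge0,$$
and the same holds with the indices exchanged. So (NS) holds. The recursion of Section 2.2 gives (7). If $|\alpha_1|/\varepsilon_1=|\alpha_2|/\varepsilon_2$, then $\tau_1=\tau_2$, the two baskets merge, and $y^*=v\theta^{\tau_1}$.

Otherwise $\tau_1<\tau_2$. Let $x$ be an OU spread and suppose that $y^*$ stays on a fixed line through the origin. Since $c^1$ and $c^2$ are linearly independent, $\lambda_1\theta^{\tau_1}+\lambda_2\theta^{\tau_2}=0$ for some $(\lambda_1,\lambda_2)\ne0$. The one-stock marginal values then satisfy
$$\lambda_1g^{\tau_1}(t)+\lambda_2g^{\tau_2}(t)=(\lambda_1+\lambda_2)\,\frac{x(t)}{\delta+\kappa}.$$
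The left side is bounded by Lemma 1(iii), while $x(t)$ is a nondegenerate Gaussian variable for $t>0$. So $\lambda_1=-\lambda_2$ and $\theta^{\tau_1}=\theta^{\tau_2}$. The equality in (12), used for two different costs, forces this strategy to be zero. Its marginal value is then $x(t)/(\delta+\kappa)$, which is unbounded. This is a contradiction. $\square$

*Proof of Theorem 3.* We build a marginal value process for the $n$ stocks from those of the one-stock problems. This is a verification by shadow prices in the spirit of Kallsen and Muhle-Karbe (2010). It relies on Lemmas 2–4 below.

(i) Write $\theta^k_j=\theta_j^{\tau_k}$ and $g_j^k=G(X_j;\theta^k_{j-1},\tau_k)$. Considering in turn the cases in which $X_j$ lies below, inside and above $I(\theta^k_{j-1},\tau_k)$, we find
$$g^k_j=H(X_j;\theta_j^k,\tau_k),\qquad g_j^k\,\Delta\theta_j^k=\tau_k|\Delta\theta_j^k|.$$
By (8) and the Markov property,
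$$g_j^k=m(X_j-\theta_j^k)+\beta E[g_{j+1}^k\mid\mathcal F_{jh}].\tag{16}$$
In particular $|X_j-\theta_j^k|\le2\tau_k/m$, so $y^h\in\mathcal T$.

By Lemma 3(ii) and (iii), the intervals $I(\theta_j^k,\tau_k)$ increase with $k$ at every date $j\ge-1$. Lemma 3(i) then gives $|g_j^k-g_j^{k-1}|\le\tau_k-\tau_{k-1}$. This also holds for $k=1$, with $g^0_j=0$.

For an OU spread we have in addition $|\Delta\theta_j^{k+1}|\le|\Delta\theta_j^k|$. To see this, let $u\le\tilde u$ be the right endpoints of the two intervals at date $j-1$. If $X_j>\tilde u$, Lemma 4 gives
$$\Delta\theta_j^{k+1}=Y_b^{\tau_{k+1}}(X_j)-Y_b^{\tau_{k+1}}(\tilde u)\le Y_b^{\tau_k}(X_j)-Y_b^{\tau_k}(\tilde u)\le Y_b^{\tau_k}(X_j)-Y_b^{\tau_k}(u)=\Delta\theta_j^k.$$
Sales are treated in the same way.

Thus Lemma 2 applies at each date, with $d^k=\Delta\theta_j^k$. The vector $p_j=\sum_kg_j^k\Sigma c^k$ satisfies $|p_{j,i}|\le\varepsilon_i$ and $p_{j,i}\Delta y^h_{j,i}=\varepsilon_i|\Delta y^h_{j,i}|$. By (4) and (16),
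$$m(\alpha X_j-\Sigma y_j^h)=p_j-\beta E[p_{j+1}\mid\mathcal F_{jh}].$$
For any grid strategy $z$, summation by parts gives
$$\langle vx^h-y^h,z\rangle=E\sum_j\beta^jp_j^\top\Delta z_j\le C(z),$$
with equality for $z=y^h$. As in the passage from (12) to (13), $y^h$ is the unique maximizer of $J^h$.

(ii) By dominated convergence, $\|v(x^h-x)\|\to0$. Since $J^h(y^h)\ge0$, we have $\|y^h\|\le2\|vx^h\|$. Hence $J(y^h)-J^h(y^h)\to0$.

Let $z\in\mathcal T$ be bounded and put $z^h(t)=z(h\lfloor t/h\rfloor)$. Then $z^h\to z$ in norm. Also $C(z^h)\le C(z)$, because trades are only postponed and netted. Therefore
$$\liminf_{h\to0}J(y^h)\ge\liminf_{h\to0}J^h(z^h)\ge J(z).$$
Truncating the coordinates of a strategy does not increase its cost, so the supremum of $J$ over bounded strategies is $V$. Thus $J(y^h)\to V$, and (13) gives $y^h\to y^*$. $\square$

*Lemma 2.* Assume (NR). Let $g^0=0$, and let real numbers $g^k,d^k$, $1\le k\le K$, satisfy

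- (a) $|g^k-g^{k-1}|\le\tau_k-\tau_{k-1}$;
- (b) $g^kd^k=\tau_k|d^k|$;
- (c) $|d^1|\ge\dots\ge|d^K|$.

Then $p=\sum_kg^k\Sigma c^k$ and $\Delta=\sum_kd^kc^k$ satisfy $|p_i|\le\varepsilon_i$ and $p_i\Delta_i=\varepsilon_i|\Delta_i|$ for all $i$. Under (NS), condition (c) is not needed.

*Proof.* Fix $i$. For $i\notin A$, block elimination gives
$$\alpha_i^A=\big(\Sigma_{ii}-\Sigma_{iA}\Sigma_{AA}^{-1}\Sigma_{Ai}\big)\,v_i^{A\cup\{i\}},$$
and the first factor is positive. The sets $A_k\cup\{i\}$ form a chain. So, by (NR), the numbers $v_i^k$ and $\alpha_i^k$, $0\le k\le K$, are all nonnegative or all nonpositive. We treat the first case, since the second follows by changing the sign of coordinate $i$. Under (NS) we then also have $c_i^k\ge0$ for all $k$.

Since $\Sigma c^k=\alpha^{k-1}-\alpha^k$ and $\alpha^K=0$,
$$p_i=\sum_{k=1}^K\alpha_i^{k-1}(g^k-g^{k-1}).\tag{17}$$
By (a), $|p_i|\le\sum_k\alpha_i^{k-1}(\tau_k-\tau_{k-1})=r_i^K\le\varepsilon_i$.

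If all $d^k$ vanish, we are done. Otherwise let $\ell$ be the largest index with $d^\ell\ne0$. Replacing $(g,d)$ by $(-g,-d)$ if necessary, assume $d^\ell>0$. Then $g^\ell=\tau_\ell$ by (b), so $g^k=\tau_k$ for all $k\le\ell$ by (a). Using (b) again, all $d^k$ are nonnegative.

If $i\notin A_\ell$, then $\Delta_i=0$. If $i\in A_\ell$, the terms of (17) with $k>\ell$ vanish, so $p_i=r_i^\ell=\varepsilon_i$. It remains to show that $\Delta_i\ge0$. Under (NS) this follows from $c_i^k\ge0$. Under (c) it follows from $\Delta_i=\sum_kv_i^k(d^k-d^{k+1})$, where $d^{K+1}=0$. $\square$

*Lemma 3.* Let $x$ be a monotone spread. Let $G,H,I$ correspond to $(\theta,\tau)$, and let $\tilde G,\tilde H,\tilde I$ correspond to $(\tilde\theta,\tilde\tau)$.

(i) If $I\subset\tilde I$, then $\tau\le\tilde\tau$ and $|\tilde G-G|\le\tilde\tau-\tau$.

(ii) If $\theta=\tilde\theta$ and $\tau<\tilde\tau$, then $I\subset\tilde I$.

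(iii) If $\tau<\tilde\tau$ and $I\subset\tilde I$, the inclusion persists when both positions are updated by (9) with the same value of the spread.

*Proof.* (i) Let $\pi_I$ be the projection onto $I$, and define a $\beta$-contraction of $\mathcal C$ by
$$T_IF=(m\,\mathrm{id}+\beta PF)\circ\pi_I.$$
Since $G=H\circ\pi_I$, its fixed point is $G+m\theta/(1-\beta)$. Suppose that $F$ and $\tilde F-F$ lie in $\mathcal C$, and put $f=m\,\mathrm{id}+\beta PF$. Then
$$T_{\tilde I}\tilde F-T_IF=\beta\,\big(P(\tilde F-F)\big)\circ\pi_{\tilde I}+\big(f\circ\pi_{\tilde I}-f\circ\pi_I\big).$$
The first term is nondecreasing because $P$ preserves $\mathcal C$. The second is nondecreasing because its Stieltjes measure is the restriction of $df$ to $\tilde I\setminus I$. Iterating from $F=\tilde F=0$ shows that $\tilde G-G$ is nondecreasing. Its limits at $\pm\infty$ are $\pm(\tilde\tau-\tau)$, which proves (i).

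(ii) We have $|\Pi_{\tilde\tau}(\tilde z)-\Pi_\tau(z)|\le\max\{|\tilde z-z|,\tilde\tau-\tau\}$. Thus $s=\sup|\tilde G-G|$ satisfies $s\le\max\{\beta s,\tilde\tau-\tau\}$, and so $s\le\tilde\tau-\tau$. Hence $|\tilde H-H|\le\tilde\tau-\tau$, and $|H|\le\tau$ implies $|\tilde H|\le\tilde\tau$.

(iii) Let $X$ be the new value of the spread. If $X\in I$, nothing changes. We treat the case $X>u$; the case $X<l$ is symmetric. If $X\le\tilde u$, then $\tilde I$ stays fixed. Both endpoints of $I$ increase and the right one becomes $X$, so the inclusion persists. If $X>\tilde u$, both new intervals have right endpoint $X$, so one contains the other. By (i), the one with cost $\tilde\tau$ is the larger. $\square$

*Lemma 4.* For an OU spread and $\tau<\tilde\tau$, the functions $Y_b^\tau-Y_b^{\tilde\tau}$ and $Y_s^\tau-Y_s^{\tilde\tau}$ of Section 3 are nondecreasing.

*Proof.* By the symmetry $x\mapsto-x$, it suffices to treat $Y_b$. The transition density $k(x,\cdot)$ is Gaussian with mean $\phi x$, where $\phi=e^{-\kappa h}\in(0,1]$. Put $q_j(x)=\mathbb P_x(X_1,\dots,X_j\in I)$, with $q_0=1$.

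(i) We first compute the slope of the boundary. The function $PG$ is smooth with bounded derivative. So $G$ is Lipschitz, with $G_x=1_IH_x$ almost everywhere, and $H_x=m+\beta\phi P(1_IH_x)$. Iterating gives $H_x=m\sum_j(\beta\phi)^jq_j$.

The bounded difference quotient $Q_s=(H(\cdot\,;\theta)-H(\cdot\,;\theta+s))/s$ solves $Q_s=m+\beta P(\chi_sQ_s)$. Here $\chi_s\in[0,1]$ is the corresponding difference quotient of $\Pi_\tau$, and $\chi_s\to1_I$ off the endpoints of $I$ as $s\to0$. Iteration and dominated convergence give $H_\theta=-m\sum_j\beta^jq_j$.

Both partial derivatives are continuous. By the implicit function theorem,
$$\frac{dY_b^\tau}{du}(u)=\frac{\sum_j\phi^j\beta^jq_j}{\sum_j\beta^jq_j},\tag{18}$$
where now $q_j=q_j(u)$ refers to the interval $I=[l,u]$ with cost $\tau$.

(ii) By Lemma 3(i), the interval with cost $\tilde\tau$ and the same right endpoint is $\tilde I=[l-d,u]$ for some $d>0$. We show that $\tilde q_j/q_j$ is nondecreasing in $j$.

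Let $f_j$ be the density of $X_j$ given $X_0=u$ and $X_1,\dots,X_{j-1}\in I$, and define $\tilde f_j$ likewise for $\tilde I$. Then $f_1=\tilde f_1=k(u,\cdot)$, and $f_{j+1}$ is proportional to $\int_If_j(x)k(x,\cdot)dx$. All these densities are positive. They are also log-concave, since marginals of log-concave functions are log-concave (Prékopa, 1973).

Write $f\preceq g$ if $f(z)g(x)\le f(x)g(z)$ for all $x<z$. This is the likelihood ratio order, and it is preserved under products. It is also preserved by $f\mapsto\int f(x)k(x,\cdot)dx$, because $k$ is totally positive of order two (Karlin, 1968). A log-concave $f$ satisfies $f(\cdot-a)\preceq f(\cdot-a')$ for $a\le a'$. We claim that
$$\tilde f_j\preceq f_j\preceq\tilde f_j(\cdot-d).\tag{19}$$
For $j=1$ this follows from log-concavity. Given (19), multiply it by $1_{[l-d,u]}\preceq1_{[l,u]}\preceq1_{[l,u+d]}$ and apply the kernel. This gives $\tilde f_{j+1}\preceq f_{j+1}\preceq\tilde f_{j+1}(\cdot-\phi d)$. Since $\phi d\le d$, log-concavity completes the induction.

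The likelihood ratio order implies the usual stochastic order. So (19) gives
$$\int_u^\infty\tilde f_j\le\int_u^\infty f_j,\qquad\int_{-\infty}^{l-d}\tilde f_j\le\int_{-\infty}^lf_j.$$
Therefore $\tilde q_j/\tilde q_{j-1}=\int_{\tilde I}\tilde f_j\ge\int_If_j=q_j/q_{j-1}$.

(iii) The sequence $\tilde q_j/q_j$ is nondecreasing and $\phi^j$ is nonincreasing. Chebyshev's sum inequality with weights $\beta^jq_j$ shows that (18) does not increase when $q_j$ is replaced by $\tilde q_j$. This proves the lemma. $\square$

*Proof of Theorem 4.* For $I=[l,u]$ write $\theta=\theta_I$, $\Psi(a,a')=\int_a^{a'}\psi$, $\Psi=\Psi(l,u)$, and
$$R=\int_I\frac{dx}{\psi(x)},\qquad U=\int_I\frac{\Psi(l,x)}{\psi(x)}dx,\qquad D=\int_I\frac{\Psi(x,u)}{\psi(x)}dx.$$

(i) *The intervals.* The function $\Gamma=\Gamma_I$ is positive inside $I$, vanishes at both endpoints, and solves
$$\tfrac{\nu^2}2\Gamma'-\kappa x\Gamma=\theta-x,\qquad\text{hence}\qquad\tfrac{\nu^2}2(\psi\Gamma')'=\psi\,(\kappa\Gamma-1).\tag{20}$$
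We have $\partial_l\theta=\psi(l)(\theta-l)/\Psi>0$ and $\partial_u\theta=\psi(u)(u-\theta)/\Psi>0$. Moreover, $\int_x^u(z-\theta)\psi=\int_l^x(\theta-z)\psi$. These facts show that $1_I\Gamma_I$ increases with $I$, and that
$$\nu^2\partial_l\tau_I=-D\,\partial_l\theta,\qquad\nu^2\partial_u\tau_I=U\,\partial_u\theta.\tag{21}$$

With one endpoint fixed, $\tau_I$ runs from $0$ to $\infty$. For $\kappa=0$ this follows from $\Gamma_I=(x-l)(u-x)/\nu^2$ and $\tau_I=(u-l)^3/(12\nu^2)$. For $\kappa>0$, the increasing limit of $\Gamma_I$ as $l\to-\infty$ is a function that tends to $1/\kappa$ at $-\infty$, and the case $u\to\infty$ is symmetric.

Hence the intervals with $\tau_I=\tau$ form a smooth family, in which $l$ is an increasing bijective function of $u\in\mathbb R$. The functions $1_I\Gamma_I$ are bounded on this family. This is clear for $\kappa=0$, and for $\kappa>0$ the maximum principle in (20) gives the bound $1/\kappa$.

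Put $G_I(x)=-\tau_I+\int_l^x\Gamma_I$. Since $1_I\Gamma_I$ increases with $I$,
$$|G_{\tilde I}(x)-G_I(x)|\le\tau_{\tilde I}-\tau_I\qquad\text{for }x\in I\subset\tilde I.\tag{22}$$

(ii) *The analogue of Lemma 4.* By (21), $\partial_\tau Y_b^\tau(u)=-\nu^2/D$. So it suffices to show that $D$ is nonincreasing in $u$ along each family. We have $\partial_uD=\psi(u)R$ and $\partial_lD=-\Psi/\psi(l)$, and (21) gives $dl/du=U\partial_u\theta/(D\,\partial_l\theta)$. The required inequality is therefore
$$\big[\psi(l)R(\theta-l)\big]\,\big[\psi(l)D\big]\le U\cdot(u-\theta)\Psi.\tag{23}$$

By (20) and $\Gamma\ge0$, we have $\frac{\nu^2}2\psi(x)\Gamma'(x)\ge\psi(l)(\theta-l)-\Psi(l,x)$ on $I$. Dividing by $\psi$ and integrating over $I$ gives $\psi(l)R(\theta-l)\le U$. Next, by the log-concavity of $\psi$,
$$\psi(l)D=\iint_{l<x<z<u}\frac{\psi(l)\psi(z)}{\psi(x)}\,dz\,dx\le\iint_{l<x<z<u}\psi(l+z-x)\,dz\,dx=(u-\theta)\Psi.$$
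These two bounds prove (23). The sell boundaries follow by symmetry.

(iii) *The marginal value.* Let $I^k(t)$ be the interval with $\tau_I=\tau_k$ and $\theta_I=\hat\theta^{\tau_k}(t)$. Put $g^k(t)=G_{I^k(t)}(x(t))$ and $p=\sum_kg^k\Sigma c^k$.

Reflection between two continuous, strictly separated barriers has a unique solution, which is continuous and of finite variation. The reflection map is continuous under locally uniform convergence of càdlàg barriers (Burdzy et al., 2009). Hence $(\hat y,p)$ is the pathwise locally uniform limit of the pairs obtained by running (9), with the present boundaries and initial values, on finer and finer grids.

On each grid the intervals start nested, and they stay nested by the argument of Lemma 3(iii). By (22) and step (ii), Lemma 2 applies as in the proof of Theorem 3. In the limit we obtain $|p_i|\le\varepsilon_i$. Also, $\hat y_i$ is nondecreasing on time intervals where $p_i>-\varepsilon_i$, and nonincreasing on those where $p_i<\varepsilon_i$. Thus
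$$p_i\,d\hat y_i=\varepsilon_i|d\hat y_i|\quad\text{on }(0,\infty).\tag{24}$$

Along a family, $G_I(x)$ is a smooth function of $(x,u)$. At the endpoints of $I$ it equals $\pm\tau$ and its $x$-derivative vanishes, so its $u$-derivative vanishes there too. The interval moves only when $x(t)$ is at an endpoint. Itô's formula and (20) therefore give
$$dp=-\Sigma(vx-\hat y)\,dt+Z\,dW,$$
with $Z$ bounded.

(iv) *Verification.* Since $Y_b^\tau(x)<x<Y_s^\tau(x)$, we have $|\hat\theta^\tau(t)|\le|\hat\theta^\tau(0)|+\sup_{s\le t}|x(s)|$. So $\hat y$ is admissible and square-integrable on bounded time intervals. For admissible $z$ with $\Lambda(z)<\infty$, integration by parts gives
$$L_T(z)\ge E\Big[\int_0^T\tfrac12|vx-z|_\Sigma^2dt+\int_{[0,T]}p^\top dz\Big]=\tfrac12E\int_0^T\big(|vx|_\Sigma^2-|\hat y|_\Sigma^2+|z-\hat y|_\Sigma^2\big)dt+o(T).$$
The same identity holds for $z=\hat y$. In that case, by (24), the inequality is an equality up to a constant from the initial trade. Hence $L_T(\hat y)\le L_T(z)+o(T)$, and $\hat y$ is optimal.

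Finally, let $\kappa=0$. By (4) and (24), the running loss and the trading cost of $\hat y$ after time zero are the $w_k$-weighted sums of those of the $\hat\theta^{\tau_k}$. The process $x-\hat\theta^\tau$ is a Brownian motion reflected in $[-a,a]$, where $a^3=\frac32\nu^2\tau$. Its long-run second moment is $a^2/3$, and Itô's formula for its square gives the turnover rate $\nu^2/(2a)$. The loss rate is therefore $a^2/6+\tau\nu^2/(2a)=a^2/2$, which proves (11). $\square$
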